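# A Nearly Tight $\sqrt k$ Barrier for Representative Selection under Multi-Class Potts Homophily

Claude

*Autonomous unpublished manuscript*

## Abstract

*Representative selection* on a graph asks for $k$ nodes whose labels best predict all the other labels. Kazemi et al. (2023) showed that it is hard without a graph, observed that homophilous graphs help in practice, and left open how the hardness depends on the degree of homophily. We answer this question, up to a logarithmic factor, when the labels follow a ferromagnetic Potts prior on a worst-case graph with a fixed number $c\ge3$ of classes. The objective is the normalized accuracy of the Bayes classifier.

For every fixed homophily strength $\beta>0$ with $e^\beta$ rational, the problem on unweighted graphs is hard to approximate within a factor of order $\sqrt k/\log k$, unless $\mathrm{NP}=\mathrm{RP}$. This holds even for algorithms that can draw samples from the prior. Given such samples, a greedy algorithm achieves a factor $O(c\sqrt k)$ on every graph. The approximation threshold is therefore $k^{1/2+o(1)}$ whether homophily is weak or strong. With no complexity assumption, the same two bounds govern how closely a submodular surrogate can track the accuracy in the worst case.

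## 1 Introduction

When labels are expensive, one wants to choose a small set of data points, label them once, and predict the rest. Kazemi et al. (2023) call this *Representative Selection for Learning* (RSL), and call its graph version GRSL. They measure a selection by its normalized accuracy, a rescaling of the advantage over random guessing. Under the Exponential Time Hypothesis, they rule out approximation within a factor $n^{1/\mathrm{poly}\log\log n}$, where $n$ is the number of features.

Their hard labels are parities, and their result transfers to GRSL only by supplying an uninformative graph. Their experiments suggest that a *homophilous* graph, in which neighbors tend to share a label, removes the difficulty. They leave the relation between hardness and the degree of homophily as an open problem.

In this work, we study that problem under the ferromagnetic Potts prior, the standard Markov random field for homophily. Each edge multiplies the probability of a labeling by $e^\beta$ when its endpoints agree, and there are no other interactions. One might expect labels to have diminishing returns in such a model, so that greedy selection is nearly optimal.

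With three or more classes, this expectation fails by a polynomial factor. There are graphs on which $k$ labels are about $\sqrt k$ times as valuable as either of two halves, and finding such a set of labels is NP-hard under randomized reductions. This happens even when the endpoints of every edge agree with probability at least $99\%$. We also show that, given samples from the prior, a loss of order $\sqrt k$ is the worst possible. The multi-class case is the usual one in applications: the eight benchmarks of Kazemi et al. have between 3 and 40 classes.

The contributions, all for Potts priors, are:

1. For fixed $c\ge3$ and fixed $\beta>0$ with $e^\beta$ rational, hardness of approximation within $\Omega(\sqrt k/\log k)$ unless $\mathrm{NP}=\mathrm{RP}$, even with samples from the prior (Theorem 1).
2. For the same parameters, an unconditional $\Omega(\sqrt k/\log k)$ worst-case gap between accuracy and every subadditive surrogate (Corollary 1).
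3. For every $c\ge2$, a submodular surrogate that is within $O(c\sqrt k)$ of the accuracy on every graph, and an $O(c\sqrt k)$-approximation that uses samples from the prior (Theorems 2 and 3).

## 2 Related Work

**Active learning on graphs:** Guillory & Bilmes (2009) introduced a cut-based selection objective, for which John et al. (2026) give a polylogarithmic approximation. Greedy variance reduction has guarantees for Gaussian fields (Mahalanabis & Štefankovič, 2012; Ma et al., 2013). Jun & Nowak (2016) develop query rules for binary Markov random fields. These works do not determine the approximability of multi-class accuracy.

**Selection in graphical models:** Krause & Guestrin (2005) obtain a $1-1/e$ guarantee for information gain under conditional independence. Krause & Guestrin (2009) prove strong hardness results when the conditional distributions and rewards may be chosen freely. Our reduction may use only one kind of attractive edge. Chen & Mossel (2023) study influence maximization in Ising models, where the chosen labels are set rather than observed. Our algorithm has the same form as the sampled greedy algorithm of Kempe et al. (2003).

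**Potts models:** Evans et al. (2000) showed that information is subadditive for two classes on a tree, and analyzed weighted voting there. With many classes, nonlinear estimators on trees can succeed beyond the threshold for linear ones (Sly, 2011). The closest technical predecessor of our reduction is Goldberg & Jerrum (2012). They tune a clique to its first-order phase transition to simulate a hyperedge, and thereby prove that the Potts partition function is #BIS-hard to approximate. Lemma 3 is a version of their gadget. We prove it again because we need the joint law of its internal labels.

**Other tools:** Lemma 2 adapts random coding (Shannon, 1948) and soft covering (Wyner, 1975; Han & Verdú, 1993). The algorithm's analysis uses a connection inequality conjectured by Kozma & Nitzan (2024). We use its extension to the random-cluster model by Jiang et al. (2026), whose proof builds on Blanc-Renaudie (2026).

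## 3 Notation & Problem Definition

We write $m$ for the number of nodes, $c$ for the number of classes, and $k\ge1$ for the budget. For a labeling $\sigma$ and a node set $S$, the restriction to $S$ is $\sigma_S$. The notation $\sigma_S\equiv a$ means that every node of $S$ has label $a$. Logarithms are natural.

**Definition 1 (Potts prior).** For a graph $G=(V,E)$ with couplings $J_e\ge0$, the ferromagnetic Potts prior on $[c]^V$ is
$$\mu(\sigma)\propto\exp\Big(\sum_{xy\in E}J_{xy}\mathbf 1[\sigma_x=\sigma_y]\Big).$$
The instance is *unweighted with homophily $\beta$* if $G$ is simple and every $J_e$ equals $\beta$.

In an unweighted instance, the endpoints of each edge agree with probability at least $e^\beta/(e^\beta+c-1)$.

**Definition 2 (Potts-GRSL).** For $\sigma\sim\mu$, let
$$u_v(S)=c\max_f\Pr[f(\sigma_S)=\sigma_v]-1,\qquad u(S)=\frac1m\sum_{v\in V}u_v(S).$$
Given $G$, $J$ and $k$, the goal is to maximize $u(S)$ subject to $|S|\le k$.

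Thus $u(S)$ is the expected normalized accuracy of the Bayes classifier. The selector is credited with that classifier for free, so hardness concerns selection alone.

An *$\alpha$-approximation* returns a feasible $S$ with $u(S)\ge\mathrm{OPT}/\alpha$, with probability at least $2/3$. An algorithm has *sample access* if it may draw independent labelings from $\mu$, all independent of the labeling to be predicted. No efficient sampler for general Potts priors is known, and sample access separates that difficulty from selection.

## 4 Theoretical Findings: Hardness Results under Homophily

**Theorem 1.** *Fix $c\ge3$ and $\beta>0$ with $e^\beta$ rational. There is $\varepsilon_0>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves an $(\varepsilon_0\sqrt k/\log k)$-approximation for all sufficiently large $k$ on unweighted instances of Potts-GRSL with homophily $\beta$. This holds even with sample access.*

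The hard instances have $m\le k^{O(1)}$. Hence a factor $m^{\delta_0}$ is also ruled out, for some $\delta_0=\delta_0(c,\beta)>0$.

**Proof Sketch (full proof in Appendix A).** *Take $\Theta(\log k)$ copies of a weakly coupled Potts model on a cubic graph. Fix polynomially many random "codewords", each consisting of one edge from each copy. One hidden codeword is made monochromatic, and the task is to guess its label. An observer who can identify the codeword gains a constant advantage. Below the identification threshold, the advantage is only $O(\log k/\sqrt k)$. Adjacent labels are slightly redundant, so we can place the threshold where crossing it requires a large independent set.*

*To realize this game with attractive edges, we attach a nearly critical clique to each codeword. The clique is usually disordered. Occasionally it orders, and imposes its majority label on the codeword. Many weakly attached nodes sense the cliques, and predicting them amounts to playing the game. Finally, paths and leaves remove all weights.*

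The construction also limits surrogate objectives. Say that $\Phi$ has *distortion* $\Delta$ if $\Phi(S)\le u(S)\le\Delta\Phi(S)$ whenever $|S|\le k$. Call $\Phi$ *subadditive* if $\Phi(S\cup S')\le\Phi(S)+\Phi(S')$. Every nonnegative submodular function is subadditive.

**Corollary 1 (of the construction).** *Fix $c$ and $\beta$ as in Theorem 1. For infinitely many $k$, there is an unweighted instance with homophily $\beta$ and disjoint sets $S,S'$ with $|S\cup S'|=k$ such that*
$$u(S\cup S')\ge\Omega(\sqrt k/\log k)\,\big(u(S)+u(S')\big).$$
*On this instance, every subadditive surrogate has distortion $\Omega(\sqrt k/\log k)$.*

This corollary needs no complexity assumption, and applies to surrogates that cannot be computed efficiently.

## 5 A Nearly Optimal Algorithm for Potts-GRSL

### 5.1 The Cluster Coverage Surrogate

We use the Edwards–Sokal coupling (Grimmett, 2006, Chapter 1). Draw $\sigma\sim\mu$ and retain each monochromatic edge $e$ independently with probability $1-e^{-J_e}$. The retained edges have the *random-cluster* law $\phi$ with cluster weight $c$. Given these edges, the connected components, called clusters, have independent uniform labels.

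Let $C_v$ be the cluster of $v$, and define
$$r_v(S)=\phi(C_v\cap S\ne\emptyset),\qquad r(S)=\frac1m\sum_v r_v(S).$$
As an average of coverage functions, $r$ is monotone and submodular.

**Theorem 2.** *For every ferromagnetic Potts prior with $c\ge2$, every node $v$, and every $S$ with $|S|\le k$,*
$$\frac{r_v(S)}{81\sqrt k}\le u_v(S)\le(c-1)\,r_v(S).$$

**Proof Sketch (full proof in Appendix B).** *If the cluster of $v$ misses $S$, its label is independent of the observations. This gives the upper bound. For the lower bound we use a weighted vote. A convex program gives weights for which each selected node's cluster has expected truncated weight at least one, while the noise in the vote is $O(\sqrt k)$. The Kozma–Nitzan inequality transfers the first property to $v$, at the cost of a factor $r_v(S)$.*

### 5.2 The Final Algorithm

> **Algorithm 1: Greedy cluster coverage.**
> **Input:** $G$, $J$, $k$, and sample access to $\mu$.
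> 1. Draw $\Theta(m^3)$ labelings and convert each to a random-cluster sample.
> 2. Let $\hat r(S)$ be the average fraction of nodes whose cluster meets $S$.
> 3. Starting from $S=\emptyset$, repeat $k$ times: add a node that increases $\hat r$ the most.

**Theorem 3.** *For every $c\ge2$ and all nonnegative couplings, Algorithm 1 is a polynomial-time $162(c-1)\sqrt k$-approximation for Potts-GRSL with sample access.*

*Proof.* By Hoeffding's inequality and a union bound, with probability at least $2/3$ we have $|\hat r-r|\le1/(20m)$ on all $2^m$ sets. Let $r^*=\max_{|S|\le k}r(S)$, so $r^*\ge1/m$. The greedy guarantee of Nemhauser et al. (1978) gives
$$r(S)\ge(1-1/e)r^*-1/(10m)\ge r^*/2.$$
By Theorem 2, $u(S)\ge r^*/(162\sqrt k)$ and $\mathrm{OPT}\le(c-1)r^*$. ∎

## 6 Conclusion

For Potts priors with a fixed number $c\ge3$ of classes and sample access, the best polynomial-time approximation factor lies between $\Omega(\sqrt k/\log k)$ and $O(\sqrt k)$, assuming $\mathrm{NP}\ne\mathrm{RP}$. Increasing the fixed homophily strength does not change the exponent. Cluster coverage attains the upper bound, and its worst-case distortion is within a logarithmic factor of the best possible for a subadditive surrogate. Removing that logarithmic gap remains open.

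## Appendix A: Proof of the Hardness Theorem

We prove six lemmas and then give the reduction. The starting point is the hardness of independent set in cubic graphs (Alimonti & Kann, 2000; Chlebík & Chlebíková, 2006):

> There is $\gamma\in(0,1)$ such that, given a simple 3-regular graph $H$ on $n$ nodes and an integer $\kappa$, it is NP-hard to distinguish $\mathrm{ind}(H)\ge\kappa$ from $\mathrm{ind}(H)\le\kappa-\gamma n$.

Here $\mathrm{ind}(H)$ is the independence number. Since $n/4\le\mathrm{ind}(H)\le n/2$, we may assume $n/4\le\kappa\le n/2$. We also assume that $n$ is large. Write $\mathrm{in}(R)$ for the number of edges inside a node set $R$.

### A.1 Adjacent Labels Are Redundant

Let $\pi_H$ be the Potts prior on $H$ with coupling $\log(1+\varepsilon)$, for a small rational constant $\varepsilon$. For an edge $e$, let $p_e=\pi_H(\sigma_e\equiv a)$, which does not depend on $a$. Let $\bar p$ be the average of $p_e$ over the edge set $E_H$. Define a probability distribution and, for a node set $R$, a random variable:
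$$Q_a(e,\sigma)=\frac{\pi_H(\sigma)\mathbf 1[\sigma_e\equiv a]}{|E_H|\,\bar p},\qquad i_R(e,\sigma)=\log\frac{\pi_H(\sigma_e\equiv a\mid\sigma_R)}{\bar p}.$$
Put $\varepsilon'=\frac23(1-\frac1c)\varepsilon$, so that $\varepsilon'\ge\frac49\varepsilon$.

**Lemma 1.** *For small enough $\varepsilon$, the following hold, with constants depending only on $c$.*

*(a) $\bar p=c^{-2}(1+O(\varepsilon))$ and $p_e=\bar p\,(1+O(\varepsilon^2))$.*

*(b) On the support of $Q_a$ we have $i_R=O(1)$, and $i_R=O(\varepsilon)$ when $e\cap R=\emptyset$. Moreover,*
$$\mathbb E_{Q_a}i_R=\frac{2|R|\log c-\varepsilon'\,\mathrm{in}(R)}{n}+O(\varepsilon^2).$$

*(c) Under $\pi_H$, the function $F_a=(|E_H|\bar p)^{-1}\sum_e\mathbf 1[\sigma_e\equiv a]$ has mean $1$ and variance $O(1/n)$. Also, $\pi_H$ can be sampled with total variation error $\delta$ in time $\mathrm{poly}(n,\log(1/\delta))$.*

*Proof.* Suppose that $e'=e\setminus R$ is nonempty and $\sigma_{e\cap R}\equiv a$. Condition on all labels outside $e'$. At most five edges meet $e'$, and each is monochromatic for a fraction $1/c$ of the labelings of $e'$. The conditional probability of $\sigma_{e'}\equiv a$ is therefore
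$$c^{-|e'|}\Big(1+\varepsilon(1-\tfrac1c)+\varepsilon\sum_{xy}\big(\mathbf 1[\sigma_y=a]-\tfrac1c\big)+O(\varepsilon^2)\Big),$$
where the sum is over edges with $x\in e'$ and $y\notin e$. Average given $\sigma_R$ and take logarithms:
$$\log\pi_H(\sigma_e\equiv a\mid\sigma_R)=-|e'|\log c+\varepsilon(1-\tfrac1c)+\varepsilon\sum_{xy}\big(\pi_H(\sigma_y=a\mid\sigma_R)-\tfrac1c\big)+O(\varepsilon^2).\tag{1}$$

Each label is within $O(\varepsilon)$ of uniform given any set of other labels. Taking $R=\emptyset$ thus gives
$$\log p_e=-2\log c+\varepsilon(1-1/c)+O(\varepsilon^2).$$
This proves (a), and with (1) it proves the pointwise bounds in (b).

Each summand in (1) has mean $O(\varepsilon)$ given $\sigma_e\equiv a$. For $y\notin R$ it is $O(\varepsilon)$ pointwise. For $y\in R$ its mean is $\pi_H(\sigma_y=a\mid\sigma_e\equiv a)-1/c$. Including the immediate case $e\subseteq R$, we obtain
$$\mathbb E_{Q_a}[i_R\mid e]=|e\cap R|\log c-\varepsilon(1-\tfrac1c)\mathbf 1[e\subseteq R]+O(\varepsilon^2).$$
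By (a), the law of $e$ is uniform up to a factor $1+O(\varepsilon^2)$. Averaging over the $3n/2$ edges proves (b).

For (c), changing one neighbor changes the conditional law of a label by $O(\varepsilon)$ in total variation. Path coupling shows that Glauber dynamics contracts Hamming distance by a factor $1-1/(2n)$. This gives the sampler and a spectral gap of at least $1/(2n)$ (Levin & Peres, 2017, Chapters 13–14). One update changes $F_a$ by $O(1/n)$. The Poincaré inequality then gives $\mathrm{Var}(F_a)\le2n\cdot O(n^{-2})$. ∎

### A.2 The Hidden Codeword Game

Set $\zeta=\varepsilon\gamma/10$. Fix $\varepsilon$ so small that:

- $\zeta\le0.02$ and $\bar p\ge1/(2c^2)$;
- the $O(\varepsilon^2)$ error in Lemma 1(b) is at most $\zeta/2$ in absolute value;
- $\log(p_e/\bar p)\le1/8$, and $i_R\le1/8$ whenever $e\cap R=\emptyset$.

From now on, constants may depend on $c$, $\beta$ and $\gamma$. For a sufficiently large constant $C_0$, let
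$$\ell=\lceil C_0\log n\rceil,\qquad k=\ell\kappa,\qquad I_0=(2\kappa/n)\log c.$$
Choose an integer $M$ with $|\log M-\ell(I_0-2\zeta)|\le1$. Since $\frac12\log3\le I_0\le\log c$, we have $n^8\le e^{\ell/2}\le M\le n^{O(1)}$.

Let $U$ be the node set of $\ell$ disjoint copies of $H$. Put $\pi=\pi_H^{\otimes\ell}$ and $P=\bar p^{\,\ell}$. A *codeword* $T\subseteq U$ consists of the endpoints of one edge from each copy. Draw $T_1,\dots,T_M$ independently and uniformly. For $R\subseteq U$, define
$$L_{T,a}=\frac{\pi(\sigma_T\equiv a\mid\sigma_R)}P,\qquad w_a=\frac1M\sum_{j=1}^M L_{T_j,a},\qquad A(R)=\mathbb E_\pi\Big[\max_a w_a-\frac1c\sum_a w_a\Big].$$
Up to normalization, $A(R)$ is the advantage in guessing the label of a hidden monochromatic codeword. Our choice of $\varepsilon$ gives
$$\mathbb E_\pi L_{T,a}\le M^{1/4}\ \text{ for all }T,\qquad L_{T,a}\le M^{1/4}\ \text{ if }T\cap R=\emptyset.\tag{2}$$

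Let $I(R)=(2|R|\log c-\varepsilon'\,\mathrm{in}(R))/n$. Call $R$ *rich* if $I(R)\ge\ell I_0$, and *poor* if $I(R)\le\ell(I_0-4\zeta)$.

**Lemma 2.** *With probability $1-o(1)$ over the codewords, every rich $R$ has $A(R)\ge1/(2c)$ and every poor $R$ has $A(R)=O(\sqrt{\ell/n})$.*

*Proof.* Fix $R$. Unmarked expectations are over $\sigma\sim\pi$ and independent uniform codewords.

Weighting this law by $L_{T,a}$ gives the law of $(T,\sigma_R)$ under $Q=Q_a^{\otimes\ell}$. Under $Q$, the variable $\log L_{T,a}$ is a sum of $\ell$ independent bounded terms. By Lemma 1(b), its mean is at least $\log M+\zeta\ell$ for rich $R$, and at most $\log M-\zeta\ell$ for poor $R$.

Put $t_\pm=Me^{\pm\zeta\ell/2}$. For large $C_0$, we have $e^{-\zeta\ell/4}\le1/n$, and Hoeffding's inequality gives
$$Q(L_{T,a}<t_+)\le1/n\ \text{ for rich }R,\qquad Q(L_{T,a}>t_-)\le1/n\ \text{ for poor }R.\tag{3}$$

The average $\bar L_a=\mathbb E_TL_{T,a}$ is a product of independent conditional expectations of $F_a$, one for each copy. By Lemma 1(c),
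$$\mathbb E\bar L_a=1,\qquad\mathbb E\bar L_a^2\le(1+O(1/n))^\ell=1+O(\ell/n).\tag{4}$$

*Poor sets.* Split $L_{T,a}$ according to whether it exceeds $t_-$. The upper part has mean at most $1/n$, by (3). The lower part has second moment at most $t_-\mathbb EL_{T,a}=t_-$. Given $\sigma$, the $M$ summands of $w_a$ are independent. Hence
$$\mathbb E|w_a-\bar L_a|\le2/n+\sqrt{t_-/M}\le3/n.$$
Since $\max_aw_a-\frac1c\sum_aw_a\le\sum_a|w_a-1|$, equation (4) gives $\mathbb EA(R)=O(\sqrt{\ell/n})$.

*Rich sets.* Let $\mathcal G$ be the event that $L_{T_j,1}\ge t_+$ for some $j$. Let $\mathcal G'$ be the same event with $j\ge2$. By symmetry among the codewords and (3),
$$\mathbb E[w_1\mathbf 1_{\mathcal G}]=\mathbb E[L_{T_1,1}\mathbf 1_{\mathcal G}]\ge1-1/n.$$
If $L_{T_1,1}\ge t_+$, then $T_1$ meets $R$ by (2), and its observed labels all equal $1$. In that case $L_{T_1,2}=0$. Therefore
$$\mathbb E[w_2\mathbf 1_{\mathcal G}]\le\mathbb E[L_{T_1,2}\mathbf 1_{\mathcal G'}]=\mathbb E[\bar L_2\mathbf 1_{\mathcal G'}]\le\sqrt{2M/t_+}\le2/n.$$
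Here we used Cauchy–Schwarz, (4), and the Markov bound $\Pr(\mathcal G')\le M/t_+$. The integrand defining $A(R)$ is at least $(w_1-w_2)\mathbf 1_{\mathcal G}/c$. Thus $\mathbb EA(R)\ge(1-3/n)/c$.

*All sets at once.* By (2), replacing one codeword changes $A(R)$ by at most $2cM^{-3/4}$. McDiarmid's inequality gives
$$\Pr\big(|A(R)-\mathbb EA(R)|>1/n\big)\le2\exp\big(-\sqrt M/(2c^2n^2)\big).$$
Since $M\ge n^8$, a union bound over the $2^{\ell n}$ sets finishes the proof. ∎

The remaining lemmas hold for every choice of codewords.

### A.3 A Switch Made of Attractive Edges

This subsection is where three classes are essential. Let $s=(c-2)/(c-1)$, and let $z^0$ be the uniform probability vector on $[c]$. For $a\in[c]$, let $z^a=z^0+s(\mathbf e_a-z^0)$, where $\mathbf e_a$ is the $a$th unit vector. For a labeling $\tau$ of a clique, let $z(\tau)$ be its vector of label frequencies.

**Lemma 3.** *Let $\lambda_0,\delta\in(0,1)$ be at least $n^{-O(1)}$. In time $\mathrm{poly}(n)$ one can construct a clique $K$, joined completely to a set $T$ of $2\ell$ terminals with all couplings in $(0,1]$, that has the following property.*

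*There are $\lambda\in[\lambda_0/4,\lambda_0]$ and probability measures $\nu^0,\dots,\nu^c$ on $[c]^K$, with $\nu^a$ supported on $\{\|z(\tau)-z^a\|_\infty\le\delta\}$. After division by a constant, the Gibbs weight $W(\tau\mid\sigma_T)$ of the edges meeting $K$ satisfies*
$$\Big\|W(\cdot\mid\sigma_T)-\nu^0-\lambda\sum_{a=1}^c\mathbf 1[\sigma_T\equiv a]\,\nu^a\Big\|_1\le\delta\qquad\text{for every }\sigma_T.\tag{5}$$
*The weight $W$ depends on $\tau$ only through $z(\tau)$.*

*Proof.* On the probability simplex, let $f_B(z)=\frac B2\|z\|_2^2-\sum_az_a\log z_a$. We use the following fact (Ellis & Wang, 1990; Costeniuc et al., 2005). For $c\ge3$ and
$$B_*=\frac{2(c-1)}{c-2}\log(c-1),$$
the global maximizers of $f_{B_*}$ are exactly $z^0,\dots,z^c$.

These maxima are nondegenerate. If $\sum_ad_a=0$, then $d_a^2\le(1-1/c)\|d\|_2^2$ for each $a$. It follows that $\sum_ad_a^2/z_a\ge c\|d\|_2^2$ at each maximizer. The Hessian there is at most $(B_*-c)\|d\|_2^2$, and $B_*<c$ because $\log t<(t-1/t)/2$ for $t>1$. By compactness, $f_{B_*}$ falls below its maximum by at least a constant times the squared distance to the set of maximizers.

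Let $|K|=g$, where $g\ge n$ is an eighth power and a sufficiently large polynomial in $n$. Put $h=g^{1/8}$. Give the clique–terminal edges coupling $h/g$. Give the clique edges coupling $B/g$, where $B$ is a multiple of $1/g$ in $[B_*-g^{-3/4},B_*]$.

Let $\nu_B$ be the Potts law of the clique alone. Say that $\tau$ is in *phase* $a\in\{0,\dots,c\}$ if $\|z(\tau)-z^a\|_\infty\le g^{-1/4}$. Call $\tau$ *bad* if it is in no phase.

Up to a common constant and a factor $(g+1)^c$, the total weight of a frequency vector $z$ is $e^{gf_B(z)}$. Also, $g|f_B-f_{B_*}|\le g^{1/4}$, and each $z^a$ is within $O(1/g)$ of a frequency vector. Consequently,
$$\nu_B(\text{bad})/\nu_B(\text{phase }0)\le e^{-\Omega(\sqrt g)}.\tag{6}$$

*Choosing $B$.* Define
$$\lambda(B)=\frac{\nu_B(\text{phase }1)}{\nu_B(\text{phase }0)}\;e^{2\ell hs(1-1/c)}.$$
At the largest allowed $B$, the fraction is at least $g^{-O(1)}$, so $\lambda(B)>1$. At the smallest allowed $B$, the fraction is $e^{-\Omega(g^{1/4})}$, because $\|z^1\|_2>\|z^0\|_2$. There $\lambda(B)<\lambda_0/4$.

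Changing $B$ by $1/g$ changes $\lambda(B)$ by a factor of at most $e^{1/2}$. We can compute $\lambda(B)$ within a factor $1.1$ by summing over frequency vectors. Scan downward and stop when the estimate is first at most $\lambda_0/2$. The resulting $\lambda=\lambda(B)$ lies in $[\lambda_0/4,\lambda_0]$.

*Verifying (5).* Let $\nu^a$ be $\nu_B$ conditioned on phase $a$. Normalize the Gibbs weight as
$$W(\tau\mid\sigma_T)=\frac{\nu_B(\tau)}{\nu_B(\text{phase }0)}\exp\Big(h\sum_{x\in T}\big(z_{\sigma_x}(\tau)-\tfrac1c\big)\Big).$$
Up to a factor $1+O(\ell g^{-1/8})$, this equals $\nu^0(\tau)$ in phase $0$, and equals
$$\lambda\,\nu^a(\tau)\,e^{-hs\,|\{x\in T:\ \sigma_x\ne a\}|}$$
in phase $a\ge1$. By (6), bad labelings have total weight at most $e^{2\ell h-\Omega(\sqrt g)}$. The left side of (5) is thus $O(\ell g^{-1/8})$. Taking $g$ large enough makes both this error and $g^{-1/4}$ at most $\delta$. ∎

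### A.4 From the Game to Accuracy

Put $P_0=(2c^2)^{-\ell}$, so $P_0\le P$. Apply Lemma 3 with
$$\lambda_0=\frac{P_0}{nM^2},\qquad\delta=\frac{\lambda_0P_0}{nM}.$$
Start from the Potts model $\pi$ on $U$, and attach a separate copy $K_j$ of the switch to each codeword $T_j$. Let $\tau_j$ denote the labeling of $K_j$.

Let $N=\lceil nkM^3/(\lambda_0P_0)\rceil^3$ and $\eta=N^{-2/3}$. Add a set $Y$ of $N$ *probes*, each joined to every clique node with coupling $\eta/g$. Call the resulting graph $G_1=(V_1,E_1)$. It has polynomial size, and all its couplings lie in $(0,1]$.

**Lemma 4.** *There is $\Gamma\ge1$ such that every $S\subseteq V_1$ with $|S|\le k$ satisfies, in $G_1$,*
$$\sum_{y\in Y}u_y(S)=\Gamma\big(A(S\cap U)+O(1/n)\big).$$

*Proof.* Let $\xi_a=\sum_j(z_a(\tau_j)-1/c)$. Then $|\xi_a|\le M$ and $\sum_a\xi_a=0$. For a finite measure $\nu$ on labelings, define
$$\mathcal V_S(\nu)=\sum_{o\in[c]^S}\max_a\int\xi_a\,\mathbf 1[\sigma_S=o]\,d\nu.$$
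This functional is positively homogeneous and $M$-Lipschitz in $\ell_1$. Write $R=S\cap U$ and $S'=S\setminus Y$.

*The model without probes.* Its unnormalized law is $\tilde\mu=\pi(\sigma_U)\prod_jW(\tau_j\mid\sigma_{T_j})$. Expanding the product using (5) gives
$$\Big\|\tilde\mu-\mu_0-\lambda\sum_{j,b}\mu_{j,b}\Big\|_1=O(M^2\lambda^2+M\delta).$$
Here $\mu_0=\pi\otimes(\nu^0)^{\otimes M}$. The measure $\mu_{j,b}$ is obtained from $\mu_0$ by multiplying by $\mathbf 1[\sigma_{T_j}\equiv b]$ and replacing the $j$th factor $\nu^0$ by $\nu^b$. In particular, $\tilde\mu$ has total mass $Z=1+o(1)$.

On the support of $\mu_0$, we have $\xi_a=O(M\delta)$. On the support of $\mu_{j,b}$, we have
$$\xi_a=s\big(\mathbf 1[a=b]-1/c\big)+O(M\delta).$$
If $S'$ misses $K_j$, then
$$\mu_{j,b}(\sigma_{S'}=o)=\pi(\sigma_{T_j}\equiv b,\ \sigma_R=o_R)\cdot\mu_0(\sigma_{S'\setminus U}=o_{S'\setminus U}).$$
At most $k$ cliques meet $S'$. By (2), using the same formula for those cliques causes a total $\ell_1$ error of $O(kM^{1/4}P)$. By definition,
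$$\sum_j\pi(\sigma_{T_j}\equiv b,\ \sigma_R=o_R)=MP\,\pi(\sigma_R=o_R)\,w_b(o_R).$$
Combining these facts and substituting $\lambda_0$ and $\delta$,
$$\begin{aligned}\mathcal V_{S'}(\tilde\mu)&=\lambda sMP\,A(R)+O\big(M^3\lambda^2+M^2\delta+\lambda kM^{1/4}P\big)\\&=\lambda sMP\,\big(A(R)+O(1/n)\big).\end{aligned}\tag{7}$$

*Adding the probes.* Given the other labels, the probes are independent, with
$$\Pr(\sigma_y=a\mid\sigma_{V_1\setminus Y})=\frac{e^{\eta\xi_a}}{\sum_be^{\eta\xi_b}}=\frac{1+\eta\xi_a+O(\eta^2M^2)}c.$$
Summing out one probe multiplies the Gibbs weight by $c(1+O(\eta^2M^2))$. Hence the joint law of $\sigma_{V_1\setminus Y}$ and $\sigma_{S\cap Y}$ has density $1+O(N\eta^2M^2+k\eta M)$ relative to $(\tilde\mu/Z)\otimes\text{uniform}$. For $y\in Y\setminus S$, it follows that
$$u_y(S)=\eta\,\mathcal V_{S'}(\tilde\mu)/Z+O\big(\eta M(N\eta^2M^2+k\eta M)\big).$$
Selected probes contribute $O(k)$ in total. Since $\eta=N^{-2/3}$,
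$$\sum_{y\in Y}u_y(S)=N^{1/3}\,\mathcal V_{S'}(\tilde\mu)/Z+O(kM^3).$$
Take $\Gamma=N^{1/3}\lambda sMP/Z$, which is $\Omega(nkM^4)$, and apply (7). ∎

### A.5 Reaching Any Degree of Homophily

**Lemma 5.** *In polynomial time one can construct an unweighted instance $G$ with homophily $\beta$ whose nodes include $U$. There are $\Gamma'>0$ and a polynomial-time map $S\mapsto R(S)\subseteq U$, with $|R(S)|\le|S|$, such that for $|S|\le k$,*
$$u(S)\le\Gamma'\big(A(R(S))+O(1/n)\big).$$
*If also $S\subseteq U$, then $u(S)=\Gamma'\big(A(S)+O(1/n)\big)$.*

*Proof.* Let $\theta=(e^\beta-1)/(e^\beta+c-1)\in(0,1)$. The weight of an edge is proportional to $\theta\mathbf 1[a=b]+(1-\theta)/c$. Summing out the interior of a path of length $d$ replaces $\theta$ by $\theta^d$. The path therefore acts as one edge with coupling
$$J^{(d)}=\log\Big(1+\frac{c\,\theta^d}{1-\theta^d}\Big)=\Theta(\theta^d).$$

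Choose $2\le d=O(\log n)$ with $N(k\theta^{d/2}+|E_1|J^{(d)})\le1/n$. Replace each edge $e$ of $G_1$ by $\lfloor J_e/J^{(d)}\rfloor$ internally disjoint paths of length $d$. The resulting graph has $m_2=\mathrm{poly}(n)$ nodes. Attach $D=nm_2$ leaves to each probe to obtain $G$.

The marginal of $G$ on $V_1$ is the model $G_1$ with each coupling rounded down by less than $J^{(d)}$. These two laws are within $O(|E_1|J^{(d)})$ in total variation. For $S\subseteq V_1$, the sum $\sum_{y\in Y}u_y(S)$ therefore differs by $O(1/n)$ between $G$ and $G_1$.

An unselected leaf at $y$ has normalized accuracy exactly $\theta u_y(S)$. Selected leaves and non-leaves contribute $O(m_2)$. So, in $G$,
$$m\,u(S)=\theta D\Big(\sum_{y\in Y}u_y(S)+O(1/n)\Big).\tag{8}$$
With Lemma 4, this proves the last assertion for $\Gamma'=\theta D\Gamma/m$.

For a general $S$, form $S^\flat\subseteq V_1$ as follows.

- Keep $S\cap V_1$, and replace each selected leaf by its probe.
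- If a path has at least two selected interior nodes, replace them by its two endpoints.
- If a path has exactly one selected interior node, replace it by a nearest endpoint.

Then $|S^\flat|\le|S|$. Given $\sigma_{V_1}$, the leaves and path interiors are independent, and each depends only on the nodes where it is attached. In the third case, the farther endpoint changes the selected label's conditional law by only $O(\theta^{d/2})$.

An observer of $\sigma_{S^\flat}$ can therefore simulate $\sigma_S$, jointly with $\sigma_{V_1}$, up to total variation error $O(k\theta^{d/2})$. Hence $u_y(S)\le u_y(S^\flat)+O(k\theta^{d/2})$ for each probe $y$. Set $R(S)=S^\flat\cap U$ and apply (8) and Lemma 4. ∎

**Lemma 6.** *The prior on $G$ can be sampled with total variation error $2^{-m}$ in polynomial time.*

*Proof.* Draw $\sigma_U\sim\pi$ using Lemma 1(c). Draw each $\tau_j$ with probability proportional to $W(\tau_j\mid\sigma_{T_j})$, by enumerating frequency vectors. Draw the probes from their conditional law in $G_1$.

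Relative to this proposal, the marginal of $G$ on $V_1$ has density proportional to
$$\prod_j\|W(\cdot\mid\sigma_{T_j})\|_1\cdot\Big(\frac1c\sum_ae^{\eta\xi_a}\Big)^N\cdot\rho(\sigma),$$
where $\rho$ is the change in Gibbs weight caused by rounding. Each of these three factors is uniformly $1+o(1)$, and can be computed to polynomially many bits. Rejection sampling thus succeeds with constant probability per attempt. Finally, sample the paths and leaves given $\sigma_{V_1}$. Polynomially many attempts and bits of precision give the stated error. ∎

### A.6 The Reduction

*Proof of Theorem 1.* Given $(H,\kappa)$, draw the codewords and build $G$. Run the supposed algorithm with budget $k$, answering its sample requests by Lemma 6. The total simulation error is $o(1)$. If the algorithm returns $S$, compute $R=R(S)$ and accept exactly when
$$|R|-\mathrm{in}(R)>\ell(\kappa-\gamma n).\tag{9}$$

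Deleting one endpoint of each edge inside $R$ leaves an independent set of size at least $|R|-\mathrm{in}(R)$ in the $\ell$ copies of $H$. So we never accept when $\mathrm{ind}(H)\le\kappa-\gamma n$.

Now suppose that $\mathrm{ind}(H)\ge\kappa$ and that the event of Lemma 2 holds. Choosing an independent set of size $\kappa$ in every copy gives a rich set of size $k$. By Lemmas 2 and 5, $\mathrm{OPT}\ge\Gamma'/(3c)$.

If (9) fails, then $\mathrm{in}(R)\ge|R|-k+\ell\gamma n$. Since $|R|\le k$ and $2\log c>\varepsilon'$,
$$I(R)\le\ell I_0-\varepsilon'\gamma\ell\le\ell(I_0-4\zeta).$$
Thus $R$ is poor, and $u(S)=O(\Gamma'\sqrt{\ell/n})$. Using $n\le k\le\ell n$, we get
$$\frac{\mathrm{OPT}}{u(S)}=\Omega\big(\sqrt{n/\ell}\big)=\Omega\big(\sqrt k/\log k\big).$$
For small enough $\varepsilon_0$, every $(\varepsilon_0\sqrt k/\log k)$-approximate solution therefore satisfies (9). We accept with probability at least $2/3-o(1)$, which gives $\mathrm{NP}\subseteq\mathrm{RP}$. ∎

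*Proof of Corollary 1.* Take any large cubic graph $H$, let $\kappa=\lceil n/4\rceil$, and fix codewords satisfying Lemma 2. As above, there is a rich set of size $k$. Split it into sets $S$ and $S'$ of size at most $\lceil k/2\rceil$. Each has $I\le\ell I_0/2+o(1)$, so both are poor. Lemmas 2 and 5 give the stated inequality.

If $\Phi$ is subadditive with distortion $\Delta$, then
$$u(S\cup S')\le\Delta\big(\Phi(S)+\Phi(S')\big)\le\Delta\big(u(S)+u(S')\big).$$
Hence $\Delta=\Omega(\sqrt k/\log k)$. ∎

## Appendix B: Proof of the Surrogate Theorem

We use two facts about the random-cluster measure with cluster weight at least $1$ and free boundary condition on a finite graph.

**Fact 1** (domain Markov property and comparison; Grimmett, 2006, Chapter 3). Given $C_v=C$, the edges outside $C$ have the random-cluster law of $G[V\setminus C]$. This law is stochastically dominated by the restriction of $\phi$ to those edges.

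**Fact 2** (Jiang et al., 2026, Proposition 2). If $S$ is nonempty and $F:2^V\to[0,\infty)$ is increasing, then
$$\mathbb EF(C_v)\ge r_v(S)\min_{x\in S}\mathbb EF(C_x).$$
For $v\notin S$, their proposition bounds the left side below by a nonnegative combination of the values $\mathbb EF(C_x)$, with coefficients summing to $r_v(S)$. For $v\in S$ the inequality is immediate.

*Proof of Theorem 2.* Given any edge configuration in which $C_v$ misses $S$, the label $\sigma_v$ is uniform and independent of $\sigma_S$. Every classifier is therefore correct with probability at most $r_v(S)+(1-r_v(S))/c$. This is the upper bound. For the lower bound, assume that $S$ is nonempty.

*Choosing weights.* Let $\Lambda=\sqrt{2k}$, $\psi(t)=\min(t,\Lambda)$ and $\Psi(t)=\int_0^t\psi$. For $\alpha\in[0,\infty)^S$, write $\alpha(C)=\sum_{x\in C\cap S}\alpha_x$. Choose $\alpha$ to minimize
$$\mathbb E\sum_{\text{clusters }C}\Psi(\alpha(C))-\sum_{x\in S}\alpha_x.$$
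Since $\Psi$ is superadditive, this objective is at least $\sum_x(\Psi(\alpha_x)-\alpha_x)$. As $\Lambda>1$, a minimizer exists. The first-order conditions are
$$\mathbb E\,\psi(\alpha(C_x))\ge1\quad\text{for all }x\in S,\qquad\text{with equality if }\alpha_x>0.$$
Equality forces $\psi(\alpha_x)\le1$, so every $\alpha_x$ is at most $1$. It follows that
$$\mathbb E\sum_C\alpha(C)\,\psi(\alpha(C))=\sum_{x\in S}\alpha_x\,\mathbb E\,\psi(\alpha(C_x))\le k.\tag{10}$$
Fact 2, applied to $F(C)=\psi(\alpha(C))$, gives
$$\mathbb E\,\psi(\alpha(C_v))\ge r_v(S).\tag{11}$$

*The vote.* Let $X_b$ be the total weight of the selected nodes with label $b$. Predict $b$ with probability proportional to $e^{X_b/\Lambda}$. For the analysis, let $X'_b$ count only the nodes outside $C_v$, and let $q$ be the probability vector with $q_b\propto e^{X'_b/\Lambda}$.

*Bounding the noise.* Condition on $C_v$. The function $t\psi(t)$ is superadditive, so the sum over clusters in (10) increases when edges are added. By Fact 1, (10) and Markov's inequality, with conditional probability at least $1/2$,
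$$\sum_{C\ne C_v}\alpha(C)\,\psi(\alpha(C))<\Lambda^2.$$
On this event each $C\ne C_v$ has $\alpha(C)<\Lambda$, so $\sum_{C\ne C_v}\alpha(C)^2<\Lambda^2$.

Fix such an edge configuration, and let $\bar X'$ be the average of the $X'_b$. The cluster labels are independent and uniform, so $\sum_b(X'_b-\bar X')^2$ has mean at most $\Lambda^2$. With probability at least $1/2$, it is at most $2\Lambda^2$. In that case all differences $|X'_a-X'_b|$ are at most $2\Lambda$, and
$$1-\|q\|_2^2\ge1-\max_bq_b\ge\frac1{1+e^2}>\frac19.$$
We conclude that
$$\mathbb E\big[1-\|q\|_2^2\ \big|\ C_v\big]\ge1/36.\tag{12}$$

*The advantage.* Put $t=\alpha(C_v)/\Lambda$. Given $q$ and $t$, the label of $C_v$ is uniform. If that label is $b$, the prediction is correct with probability
$$\frac{q_be^t}{1-q_b+q_be^t}\ge q_b+q_b(1-q_b)(1-e^{-t}).$$
Average over $b$, and use $1-e^{-t}\ge(1-1/e)\min(t,1)$. The Bayes classifier does at least as well as this vote, so (11) and (12) give
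$$u_v(S)\ge\mathbb E\big[(1-\|q\|_2^2)(1-e^{-t})\big]\ge\frac{1-1/e}{36\Lambda}\,r_v(S)\ge\frac{r_v(S)}{81\sqrt k}.\qquad∎$$

## Appendix C: Limitations

- The results concern Potts labels on a worst-case graph. They do not imply hardness for the synthetic GFoN model of Kazemi et al., in which the graph is drawn at random from the labels.
- The hard instances have unbounded degree and inverse-polynomial optimal normalized accuracy. The theorem concerns multiplicative approximation at the given budget. It does not rule out additive guarantees, or algorithms that use a larger budget.
- The switch relies on a first-order phase transition, which the Potts model on a clique has only for $c\ge3$. We prove no hardness for two classes.
- Algorithm 1 needs samples from the prior, and its analysis assumes that no node features bias the labels. The hardness result uses no features, so it also applies when they are allowed.
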